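# Universality of Double Descent in Binary Classification: General Losses and All Training Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kini and Thrampoulidis computed the limiting test error of gradient descent (GD), run to convergence on the square loss, for logistic and mixture data with isotropic Gaussian features. We prove sharp asymptotics for correlated, non-Gaussian features that have only four moments. The limit is universal, holds for every smooth convex classification loss on both sides of its interpolation threshold, and is uniform over all iterations. Above the threshold it also covers a class of non-convex losses. On separable data it holds simultaneously for all nonincreasing convex losses, admissible step sizes and stopping times, so all three may be chosen from the data.

## 1 Introduction

### 1.1 Motivation

The test error of a classifier can fall, rise and fall again as the model grows [1] or as training continues [2]. For linear classifiers with Gaussian features, this double-descent (DD) curve is known exactly for the square loss [3] and the logistic loss [4, 5].

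These calculations first replace the limit of GD by a convex program, and then analyze the program by a Gaussian comparison inequality. The second step needs Gaussian data. The first is unavailable for general losses. For the squared hinge, the interpolator that GD selects depends on its path. For losses without a minimizer, the limiting direction depends on the tail of the loss and need not exist [6]. We show that the DD curve is nevertheless deterministic and universal.

### 1.2 Contributions

The main results of [3] (Propositions 3.2 and 3.3 there) concern isotropic Gaussian features, the square loss and the end of training. We remove all three restrictions.

1. For features with independent principal components and four moments, the interpolation threshold and the test error agree asymptotically with their Gaussian values. This holds for every smooth convex classification loss, uniformly in time (Propositions 3.1 and 3.2).
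2. Above the threshold, the same holds for a class of non-convex losses, including some bounded ones.
3. On separable data, one event of high probability controls all nonincreasing convex losses, admissible step sizes and stopping times (Proposition 3.3).
4. We recover the formulae of [3] and show that they hold without Gaussianity (Proposition 3.4).

### 1.3 Related works

For Gaussian features, the separability threshold is due to [7], and minimizers of general convex losses are analyzed in [8, 9]. Universality is known for ridgeless regression [10, 11] and for classes of regularized or constrained risk minimizers [12, 13]. The closest result on classifiers is [14], which treats the max-margin classifier under light-tailed independent features. It also covers random features, which we do not.

The mean-field description of GD is rigorous on bounded time horizons [15, 16] and universal on slowly growing ones [13]. Long horizons are studied in [17] when samples greatly outnumber features, and in [18] for strongly convex losses with at least as many samples as features. These results do not cover the late phase of training on separable data, nor uniformity over losses.

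Several of our tools are borrowed. Lemma A.1 is standard state evolution [19] combined with the theorem of Han [13], written in an operator form similar to [20]. Lemma B.1 is a Hilbert-space counterpart of Gordon's inequality; compare [21]. We use the splitting into sparse and spread vectors of [22], Robinson's error bound [23], and leave-one-out comparison as in [24]. Appendix E draws on error estimates for implicit Euler schemes [25] and on Moreau's catching-up algorithm [26]. Its new ingredient is a time grid whose size does not depend on the loss, the horizon or the dimension.

## 2 Learning model

### 2.1 Two data models

Let $\xi\in\mathbb R^p$ have IID entries from a fixed law with mean $0$, variance $1$ and finite fourth moment. Let $b\in\mathbb R^p$ and $D=\mathrm{diag}(\sigma_j)$, where $0<\underline\sigma\le\sigma_j\le\bar\sigma$.

***Logistic model:*** $w=D\xi$ and $y=\mathrm{sign}(b^T\xi+N)$. Here $N$ is independent of $\xi$, and is the sum of a standard logistic variable and an independent variable $\zeta$.

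***Mixture model:*** $y=\pm1$ with fixed probabilities, independently of $\xi$, and $w=D(yb+\xi)$.

GD commutes with rotations, so $w$ may be replaced by any fixed rotation of it. In particular, Gaussian features may have non-diagonal covariance.

### 2.2 Training data: a mismatch model

The learner sees $n$ independent pairs $(w_i,y_i)$. The variable $\zeta$ is the contribution of features that are withheld from the learner. Let $Z$ have rows $z_i=y_iw_i$, and let $\Xi$ have rows $\xi_i$. The entries of $Z\beta$ are the *margins* of $\beta$.

### 2.3 Classification algorithm

A loss $\ell$ is *admissible* if it is bounded below, has a Lipschitz derivative, and for some $0<a_-\le a_+\le\infty$ satisfies
$$\ell'<0\text{ on }(-\infty,a_-),\qquad \ell'=0\text{ on }I:=[a_-,a_+]\cap\mathbb R,\qquad \ell'>0\text{ on }(a_+,\infty).$$
For a convex loss, this sign condition just says $\ell'(0)<0$. We study
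$$\beta_0=0,\qquad\beta_{k+1}=\beta_k-\eta\nabla L(\beta_k),\qquad L(\beta)=\frac1n\sum_i\ell(z_i^T\beta).$$
The test error is $\mathcal R(\beta)=\mathbb P(y\,w^T\beta\le0)$ for a fresh pair $(w,y)$.

### 2.4 Optimization regimes of gradient descent

The set $I$ is a point for the square and Huber losses, a bounded interval for losses with a dead zone, and a half-line for the squared hinge. It is empty for the logistic loss. The regime of GD is decided by whether all margins can be placed in $I$, or in $[1,\infty)$ when $I$ is empty.

## 3 Sharp asymptotics

### 3.1 Asymptotic setting

Write $W_2$ for the quadratic Wasserstein distance, and $\|\cdot\|$ for the Euclidean or $L^2$ norm. "With high probability" (w.h.p.) means with probability tending to one. We assume:

- $p/n\to\kappa\in(0,\infty)$.
- The empirical law of $(\sigma_j,\sqrt p\,b_j)$ converges in $W_2$ to the law of a pair $(S,B)$, with $s:=\|B\|>0$.
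- The law of $\zeta$ converges in $W_2$ to $\mathcal N(0,r^2-s^2)$, for some $r\ge s$.
- The step size is *admissible*: $0<\eta\,\mathrm{Lip}(\ell')\le1/\Lambda$, where $\Lambda:=2+\bar\sigma^2(1+\sqrt\kappa+s)^2$.

If $\xi$ is Gaussian and $D$ is the identity, a rotation makes the entries of $b$ equal. Thus the data models of [3] are included.

Let $G,H$ be independent standard normals. Put $V=G\,\mathrm{sign}(sG+N)$ in the logistic model, with an independent $N$ of the limiting law, and $V=s+G$ in the mixture model. In both cases $V$ has a positive density on $\mathbb R$ and $\mathbb EV>0$. Define
$$X_{\mu,\alpha}=\mu V+\alpha H,\qquad\mathcal E(\mu,\alpha)=\mathbb P(X_{\mu,\alpha}<0).$$

### 3.2 Phase transitions of optimization regimes

For a nonempty closed interval $I\subset(0,\infty)$, set
$$\kappa_\star(I)=\inf_{\mu\in\mathbb R,\ \alpha>0}\alpha^{-2}\,\mathbb E\,\mathrm{dist}(X_{\mu,\alpha},I)^2 .$$
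This equals $1$ for a point and $\kappa_{\rm sep}:=\inf_c\mathbb E(cV+H)_-^2$ for a half-line. In general it lies between these two values. Write $\kappa_\star(\ell)=\kappa_\star(I)$, and $\kappa_\star(\ell)=\kappa_{\rm sep}$ if $I$ is empty.

**Proposition 3.1 (Interpolation threshold).** *If $\kappa>\kappa_\star(I)$, then w.h.p. some $\beta$ has all its margins in $I$. If $\kappa<\kappa_\star(I)$, then w.h.p. none does.*

### 3.3 High-dimensional asymptotics

The limit is GD in a Hilbert space. Let $\mathcal H$ be the $L^2$ space of $(S,B)$ and an independent sequence of standard normals. Let $\mathcal H'$ be the $L^2$ space of $N$ (in the mixture model, of a label $Y$) and another independent sequence of standard normals.

Fix linear isometries $\mathsf A:\mathcal H\to\mathcal H'$ and $\tilde{\mathsf A}:\mathcal H'\to\mathcal H$, each with values in the closed span of the normal sequence of its target. Put $\mathsf G=\mathsf A+\sqrt\kappa\,\tilde{\mathsf A}^*$ and
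$$\mathsf Z\Theta=\begin{cases}Y\,\mathsf G(S\Theta),\quad Y:=\mathrm{sign}(\mathsf GB+N),&\text{logistic model},\\ \mathbb E[BS\Theta]+Y\,\mathsf G(S\Theta),&\text{mixture model}.\end{cases}$$
Define $\mu(\Theta)=\mathbb E[BS\Theta]/s$ and $\alpha(\Theta)=\|S\Theta-\mu(\Theta)B/s\|$. Finally, let
$$\Theta_0=0,\qquad\Theta_{k+1}=\Theta_k-\eta\,\mathsf Z^*\ell'(\mathsf Z\Theta_k),\qquad\mathcal E_k=\mathcal E\big(\mu(\Theta_k),\alpha(\Theta_k)\big).$$
The numbers $\mathcal E_k$ do not involve the law of $\xi$. By Lemma A.1, they do not depend on the choice of isometries.

**Proposition 3.2 (Universality at all times).** *Let $\ell$ be admissible, and suppose that one of the following holds.*

*(i) $\ell$ is convex and $\kappa\ne\kappa_\star(\ell)$.*

*(ii) $I\neq\emptyset$, $\kappa>\kappa_\star(\ell)$, and either $\ell$ is nonincreasing or $\liminf_{|t|\to\infty}|\ell'(t)/t|>0$.*

*Then, in both data models,*
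$$\sup_{k\ge1}|\mathcal R(\beta_k)-\mathcal E_k|\xrightarrow{P}0 .$$

**Proposition 3.3 (All losses at once).** *If $\kappa>\kappa_{\rm sep}$, then in both data models*
$$\sup_{\ell,\eta}\ \sup_{k\ge1}|\mathcal R(\beta_k)-\mathcal E_k|\xrightarrow{P}0,$$
*where $\ell$ ranges over all admissible convex nonincreasing losses and $\eta$ over their admissible step sizes.*

**Proposition 3.4 (End of training).** *In the setting of Proposition 3.2, suppose that w.h.p. $\beta_k/\|\beta_k\|$ has a limit $\hat\beta$. Then $\mathcal E_k$ has a limit $\mathcal E_\infty$, and $\mathcal R(\hat\beta)\xrightarrow{P}\mathcal E_\infty$. Moreover, $\mathcal E_\infty=\mathcal E(\mu_*,\alpha_*)$ in the following cases.*

*(a) If $\ell$ is convex and $\kappa<\kappa_\star(\ell)$, take the unique solution $(\mu_*,\alpha_*,U_*)$ of*
$$\min\big\{\mathbb E\,\ell(U):\ \mu\in\mathbb R,\ \alpha\ge0,\ \|U-X_{\mu,\alpha}\|\le\alpha\sqrt\kappa\big\}.\tag{1}$$

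*(b) If $I$ is a point, $\kappa>1$ and $S=1$, take*
$$\mu_*=\frac{\mathbb EV}{\kappa-1+\mathbb EV^2},\qquad\alpha_*^2=\frac{\mathbb E(1-\mu_*V)^2}{\kappa-1}.$$

The proofs are in the appendices. Below the threshold, or when $\ell$ has a minimizer, GD is trapped in a small ball after boundedly many steps. In the remaining case the iterates diverge. There we approximate every iterate by a computation of bounded length, taken from a finite list.

*Remark 1 (Square loss).* For the square loss, (1) gives $\mu_*=\mathbb EV/\mathbb EV^2$ and $\alpha_*^2=\frac\kappa{1-\kappa}\mathbb E(1-\mu_*V)^2$. Together with (b), these are the formulae of [3].

*Remark 2 (Logistic loss).* On separable data, $\hat\beta$ is the max-margin direction [27]. Hence the Gaussian limits in [4, 5] persist under four moments.

*Remark 3 (Non-convex losses).* Case (ii) includes the bounded loss $(1-t)_+^2/(1+(1-t)_+^2)$.

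## 4 Discussion

**On the threshold.** The loss affects the threshold only through the set $I$, up to scaling. For given $s$ and $r$, the covariance affects neither the threshold nor the final error of a convex loss below it.

**On tuning.** By Proposition 3.3, the prediction remains valid when the loss, step size and stopping time are selected using the training data. In particular, $\inf_{\ell,\eta,k}\mathcal R(\beta_k)$ converges to the universal value $\inf_{\ell,\eta,k}\mathcal E_k$.

**On the assumptions.** If the entries of $\xi$ have a power tail of index below four, the largest entry of $\Xi$ is much larger than $\sqrt n$. No fixed step size is then stable for the square loss. Some spreading of $b$ is also needed, because a signal carried by a few non-Gaussian coordinates can break universality [28].

## 5 Future work

We do not treat the threshold itself, non-convex losses below it, or non-convex losses without a minimizer. Our proofs give no rate of convergence. Appendix E uses only Lemma A.1, a bound on $\|Z\|$ and property (5), which suggests extensions to random features.

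## Appendix A. Finitely many steps

We absorb $\eta$ into $\ell$, so that $\eta=1$ and $\ell'$ is $1/\Lambda$-Lipschitz. On $\mathbb R^n$ we use $\langle u,v\rangle_n=u^Tv/n$, so $Z^*=Z^T/n$. In these norms $\|\Xi\|\xrightarrow{P}1+\sqrt\kappa$, as holds for all standardized IID entries with four moments [29]. We therefore work on the event $\|Z\|^2\le\Lambda-1$. The same bound holds for $\mathsf Z$.

On this event $\nabla L$ is $1$-Lipschitz, so $L(\beta_{k+1})\le L(\beta_k)-\frac12\|\nabla L(\beta_k)\|^2$. For convex $\ell$ we also have the standard inequality
$$\|\beta_{k+1}-v\|^2\le\|\beta_k-v\|^2+2\big(L(v)-L(\beta_{k+1})\big)\qquad\text{for all }v.\tag{2}$$
Both inequalities hold for the limit recursion too. Write $M_k=\mathsf Z\Theta_k$, $\mu_k=\mu(\Theta_k)$ and $\alpha_k=\alpha(\Theta_k)$.

The *law* of a vector is the empirical law of its entries, where the entries of $\theta\in\mathbb R^p$ are read as $\sqrt p\,\theta_j$. A *program* starts from the inputs with entries $\sigma_j$, $\sqrt p\,b_j$ and $N_i$ (or $y_i$). It performs finitely many operations of three kinds:

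- multiplication by $\Xi$ or $\Xi^*$;
- multiplication of a vector by the inner product of two earlier vectors;
- entrywise application, to earlier vectors, of a function of linear growth that is almost everywhere continuous under their limiting law.

The *limit* of a program performs the same operations with $\mathsf G$ in place of $\Xi$. The labels, multiplication by $Z$ or $Z^*$, and any fixed number of GD steps are all given by programs.

**Lemma A.1.** *For every program, the joint law of its vectors in $\mathbb R^n$ converges in $W_2$, in probability, to that of its limit. The same holds in $\mathbb R^p$.*

*Proof.* Call a program *simple* if its inputs are clipped to a bounded range, its functions are Lipschitz, and it uses no inner products.

*Step 1: simple programs, Gaussian entries.* We use induction on the operations. Let $(e_l)$ and $(f_l)$ be Gram–Schmidt bases of the vectors multiplied so far by $\Xi$ and by $\Xi^*$, with limits $(E_l)$ and $(F_l)$. To multiply a new vector by $\Xi$, it suffices to treat its component $\theta$ orthogonal to the $e_l$.

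If the limit $\Theta$ of $\theta$ is zero, replace $\Xi\theta$ by zero. This changes later vectors by $o_P(1)$. Otherwise, conditionally on the past,
$$\Xi\theta\overset{d}=\sum_l\langle\Xi^*f_l,\theta\rangle f_l+\|\theta\|P^\perp h.$$
Here $h$ is a fresh standard normal vector, $P^\perp$ projects off the $f_l$, and $\|P^\perp h-h\|_n\to0$.

In the limit, $\mathsf A\Theta$ is a normal variable independent of the earlier variables in $\mathcal H'$, since those are functions of the inputs and the $\mathsf AE_l$. Likewise, $\Theta$ is a function of the inputs and the $\tilde{\mathsf A}F_l$, so $\tilde{\mathsf A}^*\Theta\in\mathrm{span}(F_l)$. Therefore
$$\mathsf G\Theta=\sum_l\langle\mathsf G^*F_l,\Theta\rangle F_l+\mathsf A\Theta,$$
which matches the previous display. Multiplication by $\Xi^*$ is symmetric, with a factor $\sqrt\kappa$ in the fresh term.

*Step 2: simple programs, general entries.* We use the following consequence of [13, Theorem 2.2]. Let $A,A'$ be symmetric $m\times m$ matrices whose upper-triangular entries are independent, centered and uniformly sub-Gaussian, with matching variances. Starting from zero, iterate
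$$u^t=m^{-1/2}AF_t(u^0,\dots,u^{t-1})+G_t(u^0,\dots,u^{t-1})$$
a fixed number of times. The functions act row by row and may depend on the row; their Lipschitz constants and values at zero are uniformly bounded. Then replacing $A$ by $A'$ changes row averages of uniformly pseudo-Lipschitz test functions by $o_P(1)$.

Condition on the inputs and apply this to the symmetric matrix with off-diagonal blocks $\Xi,\Xi^T$. This settles bounded entries. In general, truncation gives $\Xi=\Xi'+\Xi''$, where $\Xi'$ has bounded standardized entries and $\Xi''$ has centered entries of arbitrarily small variance. By [29], $\|\Xi''\|$ is w.h.p. arbitrarily small. Simple programs are locally Lipschitz in the operator norm, so the claim follows.

*Step 3: general programs.* We show by induction that each vector, together with its limit, is approximated arbitrarily well by a simple program. This also gives convergence of the laws up to that operation.

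Inputs are approximated by clipping, matrix multiplications are bounded, and inner products can be replaced by their limits. For an entrywise function $F$, choose a Lipschitz $F'$ within $\varepsilon$ of $F$ in $L^2$ of the limiting law. By $W_2$ convergence and almost everywhere continuity, the empirical distance is w.h.p. at most $2\varepsilon$. Then approximate the arguments of $F'$. ∎

**Reduction to a summary statistic.** Put
$$\mu(\beta)=\frac{b^TD\beta}{\|b\|},\qquad\alpha(\beta)=\Big\|D\beta-\frac{\mu(\beta)b}{\|b\|}\Big\|,\qquad\mathsf s(\beta)=\big(\mu(\beta),\alpha(\beta),\|\beta\|_\infty\big).$$
The map $\mathsf s$ is Lipschitz. Convergence in $W_2$ forces $\|\theta\|_\infty\to0$ for every program vector $\theta\in\mathbb R^p$, including $b$. Hence $\mathsf s(\beta_k)\xrightarrow{P}(\mu_k,\alpha_k,0)$ for each fixed $k$.

Along any sequence with $\|\beta\|_\infty/\|\beta\|\to0$, the Lindeberg theorem for $(b^T\xi,\ \xi^TD\beta/\|\beta\|)$ gives $\mathcal R(\beta)-\mathcal E(\mu(\beta),\alpha(\beta))\to0$. Also, $\mathcal E$ is scale-invariant and continuous away from the origin. For Proposition 3.2 it therefore suffices to prove
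$$\sup_{k\ge1}\|\mathsf s(\beta_k)-(\mu_k,\alpha_k,0)\|\xrightarrow{P}0,\qquad\inf_{k\ge1}\|\beta_k\|\ge c>0\ \text{ w.h.p.}\tag{3}$$
We may first divide each pair $\beta_k,\Theta_k$ by a deterministic positive number. For Proposition 3.3 we need (3) uniformly in $\ell$.

Statement (3) also gives the first claim of Proposition 3.4. Indeed, for each $\varepsilon$, the directions of $(\mu_k,\alpha_k)$ are uniformly within $\varepsilon$ of a convergent sequence, so they converge. The direction of $(\mu(\hat\beta),\alpha(\hat\beta))$ tends to their limit, and $\|\hat\beta\|_\infty\to0$.

Say that GD is *trapped* if for every $\varepsilon>0$ there is a $k$ such that w.h.p. $\sup_{j\ge k}\|\beta_j-\beta_k\|\le\varepsilon$. **Trapping implies (3).** By Lemma A.1 it gives $\sup_{j\geq k}\|\Theta_j-\Theta_k\|\le\varepsilon$, and the first half of (3) follows. For the second half, $\mathbb EV>0$ implies $\mathsf Z^*1\ne0$. So w.h.p. $L(\beta_k)\le L(\beta_1)\le\ell(0)-c'$ for all $k\ge1$, with $c'>0$. This keeps $\beta_k$ away from zero.

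## Appendix B. Geometry of the data matrix

**Lemma B.1.** *(a) For each $\Theta$ there is a copy of $(V,H)$ in $\mathcal H'$ with $\|\mathsf Z\Theta-X_{\mu(\Theta),\alpha(\Theta)}\|\le\alpha(\Theta)\sqrt\kappa$.*

*(b) Let $U=u(V,H)$ satisfy $\|U-X_{\mu,\alpha}\|\le\alpha\sqrt\kappa$, and let $\varphi:\mathbb R\to\mathbb R$ be convex and bounded below. Then some $\Theta$ has $\mu(\Theta)=\mu$, $\alpha(\Theta)\le\alpha$ and $\mathbb E\varphi(\mathsf Z\Theta)\le\mathbb E\varphi(U)$.*

*Proof.* Write $S\Theta=\mu B/s+\Theta_\perp$ with $\Theta_\perp\perp B$. Since $\tilde{\mathsf A}^*B=0$, we have
$$\mathsf Z\Theta=\mu V+Y\mathsf A\Theta_\perp+\sqrt\kappa\,Y\tilde{\mathsf A}^*\Theta_\perp,$$
where $V=Y\mathsf AB/s$ in the logistic model and $V=s+Y\mathsf AB/s$ in the mixture model. For each unit $e\perp B$, the variable $Y\mathsf Ae$ is standard normal and independent of $V$. This proves (a).

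For (b), consider the weakly compact convex set $\{\mu V+Y\mathsf G\Theta_\perp:\Theta_\perp\perp B,\ \|\Theta_\perp\|\le\alpha\}$. If it missed the closed convex set $\{U':\mathbb E\varphi(U')\le\mathbb E\varphi(U)\}$, some functional $\lambda\in\mathcal H'$ would be strictly smaller on the first set than on the second.

Let $P$ project off $B$. Choose a unit $e\perp B$ such that $H=Y\mathsf Ae$ satisfies $\mathbb E\lambda H=-\|P\mathsf A^*(Y\lambda)\|$. By the triangle inequality, the maximum of $\lambda$ on the first set is
$$\mu\,\mathbb E\lambda V+\alpha\big\|P\mathsf A^*(Y\lambda)+\sqrt\kappa\,\tilde{\mathsf A}(Y\lambda)\big\|\ \ge\ \mathbb E\lambda X_{\mu,\alpha}+\alpha\sqrt\kappa\|\lambda\|\ \ge\ \mathbb E\lambda\,u(V,H).$$
As $u(V,H)$ lies in the second set, this is a contradiction. ∎

**Lemma B.2.** *Let $\kappa>\kappa_\star(I)$. There is an $R$ such that w.h.p., for every $v$ with $\|v\|_n\le1/R$, some $\beta$ satisfies $\|\beta\|\le R$ and $Z\beta-v\in I^n$.*

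*Proof.* We use Tikhomirov's theorem [30]. Fix $\delta>1$ and a non-constant law. There are $c_1,c_2>0$ with the following property. Let $m\ge\delta m'$ be large, let $A$ be an $m\times m'$ matrix with IID entries of that law, and let $A_0$ be deterministic. Then $\mathbb P(s_{\min}(A+A_0)\le c_1\sqrt m)\le e^{-c_2m}$.

Up to row signs, $ZD^{-1}$ is $\Xi$ in the logistic model and $\Xi+yb^T$ in the mixture model, where we condition on $y$. If $I$ is a point, then $\kappa>1$. The theorem gives $Z$ a bounded right inverse, which suffices.

Otherwise, apply the theorem to all sets of $\lfloor cn\rfloor$ rows. For small $c$, a union bound gives $\|\lambda\|_n\le C\|Z^*\lambda\|$ for all $\lambda$ with at most $\lfloor cn\rfloor$ nonzero entries. For general $\lambda$, the entries other than the $\lfloor cn\rfloor$ largest are at most $C\|\lambda\|_{n,1}$ in size, where $\|\lambda\|_{n,1}=\frac1n\sum|\lambda_i|$. Hence
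$$\|\lambda\|_n\le C_0\big(\|Z^*\lambda\|+\|\lambda\|_{n,1}\big)\qquad\text{for all }\lambda.$$

Choose $\gamma>0$ and a compact interval $I'$, with $\kappa>\kappa_\star(I')$, whose closed $\gamma$-neighborhood lies in $I$. By Lemma B.1(b), some $\mathsf Z\Theta$ takes values in $I'$. By (2), the limit recursion for the loss $\mathrm{dist}(\cdot,I')^2/(2\Lambda)$ drives that loss to zero. Stop it after a large fixed number of steps. By Lemma A.1, there are w.h.p. a vector $\beta^\circ$ of bounded norm and $u^\circ\in(I')^n$ with $\|Z\beta^\circ-u^\circ\|_n\le\gamma/(2C_0)$.

Given $\lambda$, take $\beta=\beta^\circ+\gamma Z^*\lambda/\|Z^*\lambda\|$ (with $0/0=0$) and $u=u^\circ-\gamma\,\mathrm{sign}(\lambda)\in I^n$. Then
$$\langle\lambda,Z\beta-u\rangle_n\ge\gamma\|\lambda\|_n/(2C_0).$$
So for large $R$, the closed convex set $\{Z\beta-u:\|\beta\|\le R,\ u\in I^n\}$ contains the ball of radius $1/R$. ∎

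Taking $v=0$ proves the first half of Proposition 3.1. We record two further consequences.

Let $\mathcal F=\{\beta:Z\beta\in I^n\}$. Suppose $\|\beta\|\le2R$ and $Z\beta=u+e$, with $u\in I^n$ and $\|e\|_n=\varepsilon>0$. Let $\beta'$ be given by the lemma for $v=-e/(R\varepsilon)$. Then $(\beta+R\varepsilon\beta')/(1+R\varepsilon)\in\mathcal F$, so
$$\mathrm{dist}(\beta,\mathcal F)\le3R^2\,\|\mathrm{dist}(Z\beta,I)\|_n\qquad\text{whenever }\|\beta\|\le2R.\tag{4}$$

If $\kappa>\kappa_{\rm sep}$, take $I$ to be a half-line and rescale. With entrywise inequalities, we get w.h.p.
$$\begin{aligned}&\text{for every }v\text{ there is }d\text{ with }Zd\ge v\text{ and }\|d\|\le C\|v\|_n;\\&\|\lambda\|_n\le C\|Z^*\lambda\|\text{ for every }\lambda\ge0.\end{aligned}\tag{5}$$
The second line follows from the first with $v=\lambda$.

**Lemma B.3.** *For $\kappa<\kappa'<1$ there is $c>0$ with the following property. Let $m\in\mathbb R^n$ be a program vector with limit $M$, and let $O$ be an open set with $\mathbb P(M\in O)>\kappa'$. Then w.h.p., for every unit $d$, at least $cn$ indices satisfy both $m_i\in O$ and $|z_i^Td|\ge c$.*

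*Proof.* It suffices to treat $\bar Z\theta$ for unit $\theta$, where $\bar Z=ZD^{-1}$. W.h.p. at least $\kappa'n$ indices have $m_i\in O$. Fix $\kappa''\in(\kappa,\kappa')$. We choose a small $\delta$ and then a small $\rho$, both independent of $m$ and $O$.

*Case 1: the coordinates with $|\theta_j|\le\rho$ have norm at least $\delta$.* These vectors contain a $\rho$-net of size at most $(3/\rho)^p$. Take $C_1$ so large that moving $\theta$ by at most $\rho$ changes at most $(\kappa'-\kappa'')n/2$ entries of $\bar Z\theta$ by more than $C_1\rho$.

At a net point, the Berry–Esseen theorem, applied to the small coordinates, gives $\mathbb P(|(\bar Z\theta)_i|\le2C_1\rho)\le C\rho/\delta$. So the probability that some net point has $\kappa''n$ such entries is at most
$$(3/\rho)^p\,2^n\,(C\rho/\delta)^{\kappa''n}.$$
This tends to zero for small $\rho$. At least $(\kappa'-\kappa'')n/2$ indices then have $m_i\in O$ and $|(\bar Z\theta)_i|\ge C_1\rho$.

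*Case 2: all other $\theta$.* Such a vector is within $2\delta$ of a unit vector supported on a set $T$ with $|T|\le\rho^{-2}$. Let $m^{(T)}$ be the output of the program when the columns $T$ of $\Xi$ are set to zero. We claim that $\max_T\|m^{(T)}-m\|_n\xrightarrow{P}0$.

This follows by induction on the operations. A matrix multiplication adds an error of at most $C\rho^{-1}\|\theta'\|_\infty=o_P(1)$, where $\theta'\in\mathbb R^p$ is its input or output in the original program. Inner products are continuous. For an entrywise function, the original and modified arguments converge jointly in $W_2$ to two equal variables, so the outputs differ by $o_P(1)$.

Choose an open $O'$ at positive distance from the complement of $O$, with $\mathbb P(M\in O')>\kappa'$. W.h.p. every set $\mathcal I_T=\{i:m_i^{(T)}\in O'\}$ has at least $\kappa'n$ elements, and all but $o(n)$ of them have $m_i\in O$.

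The set $\mathcal I_T$ is independent of the columns $T$. For unit $\theta^0$, the Paley–Zygmund inequality gives $\mathbb P(|\xi^T\theta^0|\ge1/2)\ge c_0$, where $c_0>0$ depends only on the fourth moment. Take $\delta$-nets of the unit vectors supported on each $T$. They have polynomially many points in total. By Hoeffding's inequality, w.h.p. each net point $\theta^0$ has at least $c_0\kappa'n/2$ indices $i\in\mathcal I_T$ with $|\xi_i^T\theta^0|\ge1/2$.

Finally, $b^T\theta^0=o(1)$, and $\|\theta-\theta^0\|\le3\delta$ for some net point. Hence at most $C\delta^2n$ of these indices have $|(\bar Z\theta)_i|<1/4$. Choose $\delta$ with $C\delta^2<c_0\kappa'/4$. ∎

## Appendix C. Convex losses below the threshold

Let $\ell$ be convex and $\kappa<\kappa_\star(\ell)$. In (1), we let $U$ depend on $(V,H)$ and on an independent uniform variable. Let $\mathcal S$ be the set of points that lie in no nondegenerate closed interval on which $\ell$ is affine.

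**Lemma C.1.** *Problem (1) has a unique solution, every minimizing sequence converges to it in norm, and $\mathbb P(U_*\in\mathcal S)>\kappa$.*

*Proof. Existence.* Put $I_\infty=[0,\infty)$ if $a_+=\infty$, and $I_\infty=\{0\}$ otherwise. Then $\ell\ge c\,\mathrm{dist}(\cdot,I_\infty)-C$.

Suppose a minimizing sequence is unbounded. Divide it by $\|(\mu,\alpha)\|$ and pass to a weak limit. We obtain a unit $(\mu,\alpha)$ and a variable $U\in I_\infty$ with $\|U-X_{\mu,\alpha}\|\le\alpha\sqrt\kappa$. Since $V$ has full support, $\alpha>0$. This forces $\kappa\ge\kappa_{\rm sep}$ in the first case and $\kappa\ge1$ in the second, a contradiction. So minimizing sequences are bounded, and their weak limits are minimizers.

*Optimality conditions.* At a minimizer, $\|\ell'(U)\|>0$. Otherwise $U\in I$ almost surely, which is impossible for $\alpha=0$ and contradicts $\kappa<\kappa_\star$ for $\alpha>0$.

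Write $U=\mu V+\alpha(H-\sqrt\kappa W)$ with $\|W\|\le1$. If $\alpha=0$, the choice $W=\ell'(U)/\|\ell'(U)\|$ gives a negative derivative in $\alpha$. So $\alpha>0$, and optimality in $W$ and $\alpha$ gives
$$W=\ell'(U)/\|\ell'(U)\|,\qquad\mathbb E[WH]=\sqrt\kappa.$$
Thus $X:=X_{\mu,\alpha}$ equals $U+\tau\ell'(U)$ for some $\tau>0$. It follows that $\alpha\sqrt\kappa\,W=g(X)$, where $g=\mathrm{id}-(\mathrm{id}+\tau\ell')^{-1}$.

Gaussian integration by parts now gives $\mathbb Eg'(X)=\kappa$. We have $0\le g'\le\tau/(\Lambda+\tau)<1$. Also $g'(X)=0$ almost surely on $\{U\notin\mathcal S\}$, since $\ell$ has countably many maximal affine pieces. Hence $\mathbb P(U\in\mathcal S)>\kappa$.

*Uniqueness.* For two minimizers, $\ell$ is almost surely affine between $U$ and $U'$, so $\ell'(U)=\ell'(U')$. This variable is a non-constant continuous function of $X$, and also of $X'$. As $(V,H)$ has full support, $X'=cX$ for some $c>0$, and then $U'=cU$. So $\ell'(cu)=\ell'(u)$ for all $u$. Since $\ell'$ is continuous and non-constant, $c=1$.

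*Convergence.* A minimizing sequence converges weakly to the solution, and satisfies $\limsup\|U_j-X_j\|\le\alpha_*\sqrt\kappa=\|U_*-X_*\|$. So it converges in norm. ∎

**Proof of Proposition 3.2 below the threshold.** By (2) and Lemma B.1, the triples $(\mu_k,\alpha_k,M_k)$ form, in law, a minimizing sequence for (1). Hence $(\mu_k,\alpha_k)\to(\mu_*,\alpha_*)$ and $M_k\to U_*$ in law. The descent inequality gives $\|\mathsf Z^*\ell'(M_k)\|\to0$.

Fix $\kappa<\kappa'<\mathbb P(U_*\in\mathcal S)$, take $c$ from Lemma B.3, and let $\varepsilon>0$. The continuous function
$$q(u)=\min_{t=\pm c\varepsilon}\{\ell(u+t)-\ell(u)-t\ell'(u)\}$$
is positive on $\mathcal S$. So for some $h>0$, the open set $O=\{q>h\}$ has $\mathbb P(M_k\in O)>\kappa'$ for all large $k$. For a large fixed $k$, Lemma B.3 and convexity give, w.h.p.,
$$L(\beta_k+d)-L(\beta_k)\ge ch-\varepsilon\|\nabla L(\beta_k)\|>0\qquad\text{whenever }\|d\|=\varepsilon.$$
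The convex set $\{L\le L(\beta_k)\}$ therefore lies within $\varepsilon$ of $\beta_k$. It contains all later iterates, so GD is trapped. This also proves Proposition 3.4(a).

The same bound shows that $\min L\xrightarrow{P}\mathbb E\ell(U_*)$. For $\ell=\mathrm{dist}(\cdot,I)^2/(2\Lambda)$ this limit is positive, which proves the second half of Proposition 3.1. ∎

## Appendix D. Above the threshold: losses with a minimizer

Let $I\ne\emptyset$ and $\kappa>\kappa_\star(\ell)$. For $u\in I$, admissibility gives
$$\ell'(t)(t-u)\ge|\ell'(t)|\,\mathrm{dist}(t,I)\ge\Lambda\,\ell'(t)^2.\tag{6}$$
Expanding the square, we obtain for every $v\in\mathcal F$, without convexity,
$$\|\beta_{k+1}-v\|^2\le\|\beta_k-v\|^2-\big\langle|\ell'(Z\beta_k)|,\mathrm{dist}(Z\beta_k,I)\big\rangle_n.\tag{7}$$
By Lemmas B.2 and A.1, w.h.p. $\sup_k\|\beta_k\|\le2R$, and
$$\sum_k\mathbb E\big[|\ell'(M_k)|\,\mathrm{dist}(M_k,I)\big]<\infty.\tag{8}$$
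By (4) and (7), GD is trapped as soon as $\liminf_k\|\mathrm{dist}(M_k,I)\|=0$. We verify this condition in three cases.

**Nonincreasing losses.** The variables $-\sum_{j<k}\ell'(M_j)$ are nonnegative and increase with $k$. By (5) and Lemma A.1 they are bounded in $L^2$, so they converge in $L^2$. Hence $M_k$ converges in $L^2$ to some $M$ with $\ell'(M)=0$, that is, $M\in I$.

**Losses with $\liminf|\ell'(t)/t|>0$.** For each $\varepsilon>0$ we have $\mathrm{dist}(t,I)^2\le\varepsilon^2+C_\varepsilon|\ell'(t)|\,\mathrm{dist}(t,I)$. Now apply (8).

**Convex losses.** We first show that $\mathbb EM_k^4\le Ck^2$. Fix $i$, and let $\tilde\beta_k$ be GD on the objective $\tilde L$ obtained by deleting the $i$th term. Put
$$d_k=\beta_k-\tilde\beta_k,\qquad m_k=z_i^T\beta_k,\qquad\tilde m_k=z_i^T\tilde\beta_k.$$
The vector $g=\nabla\tilde L(\beta_k)-\nabla\tilde L(\tilde\beta_k)$ satisfies $\langle g,d_k\rangle\ge\|g\|^2$, and $d_{k+1}=d_k-g-\ell'(m_k)z_i/n$. Using $\|z_i\|^2\le(\Lambda-1)n$ and then (6), we get
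$$\begin{aligned}\|d_{k+1}\|^2-\|d_k\|^2&\le\tfrac2n\big[\ell'(m_k)(\tilde m_k-m_k)+(\Lambda-1)\ell'(m_k)^2\big]\\&\le\tfrac2n\big[\ell'(m_k)(\tilde m_k-a_-)-\ell'(m_k)^2\big]\le\tfrac1n(\tilde m_k-a_-)^2.\end{aligned}$$
Thus $(m_k-\tilde m_k)^2\le\Lambda\sum_{j<k}(\tilde m_j-a_-)^2$.

On the event of Lemma B.2, inequality (7) for $\tilde L$ gives $\|\tilde\beta_j\|\le2R$. By independence, $\tilde m_j\mathbf 1\{\|\tilde\beta_j\|\le2R\}$ has bounded fourth moment. So the expectation of $m_k^4$ on that event is at most $Ck^2$. Averaging over $i$ and using Lemma A.1 gives $\mathbb EM_k^4\le Ck^2$.

Now let $\Gamma_k=(\mathrm{dist}(M_k,I)-\varepsilon)_+$. By convexity, $|\ell'|$ is bounded below outside the $\varepsilon$-neighborhood of $I$. So (8) gives $\sum_k\mathbb E\Gamma_k<\infty$, and hence $\liminf k\,\mathbb E\Gamma_k=0$. Hölder's inequality yields
$$\mathbb E\Gamma_k^2\le(\mathbb E\Gamma_k)^{2/3}(\mathbb E\Gamma_k^4)^{1/3}\le C(k\,\mathbb E\Gamma_k)^{2/3}.$$
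As $\varepsilon$ is arbitrary, the condition follows. This proves Proposition 3.2 above the threshold when $I\neq\emptyset$. ∎

**Proof of Proposition 3.4(b).** Rescale so that $I=\{1\}$. By trapping, $\Theta_k$ converges. Its limit solves $\mathsf Z\Theta=1$ and lies in the closure of the range of $\mathsf Z^*$, so it is the solution of least norm. By Lemma B.1, its parameters minimize $\mu^2+\alpha^2$ subject to $\mathbb E(1-\mu V)^2\le(\kappa-1)\alpha^2$. Solving this problem gives the stated values. ∎

## Appendix E. All nonincreasing convex losses

We prove Proposition 3.3, which contains the remaining case of Proposition 3.2. We work on the event (5). No constant in this appendix depends on $\ell$ or $k$.

### E.1 Normalization and a priori bounds

Put $\psi=-\ell'$, a nonnegative nonincreasing function. Given $k\ge1$, let $a>0$ solve $a=k\psi(a)$. Replacing $\ell$ by $\ell(a\,\cdot)/a^2$ divides all $\beta_j$ and $\Theta_j$ by $a$, and preserves $\mathrm{Lip}(\ell')$. We may therefore assume that the pair $(\ell,k)$ is *normalized*: $k\psi(1)=1$. In particular, $\psi(0)\le2$.

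An *implicit step* of duration $\tau$ maps $x$ to the solution $x'$ of $x'=x+\tau Z^*\psi(Zx')$. This is the proximal map of $\tau L$. It satisfies (2) with $2\tau$ in place of $2$. A GD step has duration one.

Given integers $t_0<\dots<t_J\le k$, the associated *chain* starts at $x_0=\beta_{t_0}$ and takes implicit steps of durations $\tau_j=t_j-t_{j-1}$. Its *size* is $\max(t_0,J)$.

Both kinds of step are nonexpansive, and a step of duration $\tau$ moves a point $v$ by at most $\tau\|\nabla L(v)\|$. So steps of total duration $\tau$ move $x$ by at most $2\|x-v\|+\tau\|\nabla L(v)\|$, for any $v$. Using (5), choose $v=x+d$ with $Zd\ge(\gamma-Zx)_+$. For every $\gamma\in\mathbb R$, the displacement is then at most
$$C\big(\|(\gamma-Zx)_+\|_n+\tau\psi(\gamma)\big).\tag{9}$$
Taking $x=0$ and $\gamma=1$ shows that all iterates up to time $k$, and all chain points, have norm at most $C$.

Each increment of GD or of a chain has the form $Z^*\lambda_j$ with $\lambda_j\ge0$. This remains true if consecutive increments are grouped. By (5), for any grouping,
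$$\sum_j\|Z^*\lambda_j\|^2\le\Lambda\sum_j\|\lambda_j\|_n^2\le\Lambda\Big\|\sum_j\lambda_j\Big\|_n^2\le C.\tag{10}$$

The same monotonicity gives $\|\beta_j\|\le C\|\beta_k\|$ for $j\le k$. So if $\|\beta_k\|$ is small, at least half the margins are below $1$ at every time $j<k$. Then $\sum_{j<k}\psi(Z\beta_j)$ has average entry at least $1/2$, and (5) bounds $\|\beta_k\|$ from below. In either case, $\|\beta_k\|\ge c$.

**Lemma E.1.** *If $t_J=k$, then $\|\beta_k-x_J\|^2\le C\big(\sum_j\|x_j-x_{j-1}\|^2\big)^{1/2}$.*

*Proof.* Put $e_j=\beta_{t_j}-x_j$ and $\Delta_j=x_j-x_{j-1}=-\tau_j\nabla L(x_j)$. Sum (2) from $t_{j-1}$ to $t_j$ with $v=x_j$. Since $L$ decreases along GD and is convex,
$$\begin{aligned}\|e_j\|^2&\le\|e_{j-1}-\Delta_j\|^2+2\tau_j\big(L(x_j)-L(\beta_{t_j})\big)\\&\le\|e_{j-1}-\Delta_j\|^2+2\langle\Delta_j,e_j\rangle\\&\le\|e_{j-1}\|^2+2\langle\Delta_j,\beta_{t_j}-\beta_{t_{j-1}}\rangle.\end{aligned}$$
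Sum over $j$, and use $e_0=0$, the Cauchy–Schwarz inequality and (10). ∎

### E.2 Chains of bounded size

**Lemma E.2.** *Fix $K$ and $\varepsilon>0$. There is a finite list of programs, and a deterministic assignment of one of them to each normalized pair and each time grid of size at most $K$, with the following property. W.h.p., every such chain ends within $\varepsilon$ of the output of its program.*

*Proof.* An implicit step from $x$ equals $x+Z^*\lambda^*$, where $\lambda^*$ minimizes
$$\tfrac12\|x+Z^*\lambda\|^2+\tfrac1n\textstyle\sum_i(\tau\ell)^\star(-\lambda_i),$$
and $\star$ denotes the convex conjugate. By (5) and (9), $\|\lambda^*\|_n\le C(1+\|x\|)$.

The proximal gradient method for this problem is $\lambda\leftarrow F(\lambda-Z(x+Z^*\lambda)/\Lambda)$. Here $F$ acts entrywise, and $f=F(u)$ solves $f=\tau\psi(\Lambda(f-u))$. The function $F$ is $1$-Lipschitz, and $0\le F(0)\le1$ because $\tau\psi(1)\le1$.

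After $q$ iterations from zero, the objective gap is at most $\Lambda\|\lambda^*\|_n^2/(2q)$ [31, Theorem 3.1]. The gap is also at least $\frac12\|Z^*(\lambda-\lambda^*)\|^2$. So the step is computed with error at most $C(1+\|x\|)/\sqrt q$. Implicit steps are nonexpansive, so these errors add.

For large $q=q(K,\varepsilon)$, every chain thus ends within $\varepsilon/2$ of a program with one of finitely many shapes. Its free functions, namely $\psi$ and the maps $F$, are $1$-Lipschitz and bounded by $2$ at the origin. Such functions form a compact set under locally uniform convergence. For two of them and any $\bar m>0$,
$$\|F'(u')-F(u)\|_n\le\|u'-u\|_n+\sup_{[-\bar m,\bar m]}|F'-F|+2\|(|u|-\bar m)_+\|_n.$$
When $u$ comes from a fixed program, Lemma A.1 makes the last term w.h.p. small for large $\bar m$. So each program has a deterministic neighborhood in which, w.h.p., all outputs are within $\varepsilon/2$ of its own. Take a finite subcover. ∎

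By Lemmas E.2 and A.1, there is a constant $\bar m(K,\varepsilon)$ such that w.h.p. all chains of size at most $K$ satisfy
$$\big\|\big(|Zx_J|-\bar m(K,\varepsilon)\big)_+\big\|_n\le\varepsilon.\tag{11}$$

### E.3 The time grid

**Lemma E.3.** *Let $\delta=1/Q$ for an integer $Q\ge2$. There is a $K$ such that each normalized pair has a deterministic time grid of size at most $K$, ending at $k$, with the following property. W.h.p., for all pairs at once, $\sum_j\|x_j-x_{j-1}\|^2\le C\delta$, where $C$ does not depend on $\delta$.*

*Proof.* Put $\gamma_i=i\delta$ and $T_i=1/\psi(\gamma_i)$, so that $T_1\le\dots\le T_Q=k$. Start at $t_0=\min(k,Q)$, and stop as soon as time $k$ is reached. Stage $i=1,\dots,Q$ has two parts.

- If the current time is below $\lfloor\delta T_i\rfloor$, take one *long* step to that time. In either case the time is now at least $\delta T_i/2$.
- Take $N_i$ *short* steps $t\mapsto\min(k,t+\lceil\delta t\rceil)$.

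The numbers $N_i$ are chosen below, independently of $(\ell,k)$. We take $N_Q$ large enough that time $k$ is always reached.

*Short steps.* These have $\tau_j\le2\delta t_{j-1}$. Put $L_j=L(x_j)-L(x_J)$. Convexity gives $\|x_j-x_{j-1}\|^2\le\tau_j(L_{j-1}-L_j)$. So the short steps contribute at most
$$2\delta\sum_{j\geq1}t_{j-1}(L_{j-1}-L_j)=2\delta\Big(t_0L_0+\sum_{j\ge1}\tau_jL_j\Big)\le\delta\|x_J\|^2\le C\delta.$$
The first inequality follows by summing (2) and its implicit version with $v=x_J$.

*Choice of $N_i$.* We arrange that, if stage $i$ ends before time $k$, it contains a point $x$ with
$$\|(\gamma_i-Zx)_+\|_n\le\delta.\tag{12}$$
Suppose $N_1,\dots,N_{i-1}$ have been chosen. Let $K_i$ bound the size of the chain before the short steps of stage $i$.

The $q$th short step has duration $\tau\ge\delta^2(1+\delta)^{q-1}T_i/2$. By (10), its endpoint $x$ satisfies $\|\tau\psi(Zx)\|_n\le C$. Since $\psi\ge1/T_i$ below $\gamma_i$, we get
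$$\|\mathbf 1\{Zx<\gamma_i\}\|_n\le C\delta^{-2}(1+\delta)^{-q}.\tag{13}$$

Set $q_0=0$ and $\bar m_l=\bar m(K_i+q_l,\delta/3)$. Recursively choose $q_{l+1}>q_l$ so that, at $q=q_{l+1}$, the right side of (13) is at most $\delta/(3+3\bar m_l)$. Let $m^l$ be the margin vector after $q_l$ short steps. Entrywise,
$$(\gamma_i-m^{l+1})_+\le|m^{l+1}-m^l|+(|m^l|-\bar m_l)_++(1+\bar m_l)\mathbf 1\{m^{l+1}<\gamma_i\}.$$
By (11) and (13), each of the last two terms has norm at most $\delta/3$. By (10), so does the first, for some $l<l_*:=\lceil C/\delta^2\rceil$. Thus any $N_i\ge q_{l_*}$ ensures (12). Only finitely many instances of (11) are used, so this holds w.h.p. for all pairs at once.

*Long steps.* Suppose stage $i+1$ has a long step. Let $x$ be the point of stage $i$ that satisfies (12), or let $x=0$ if $i=0$. Both ends of the long step are reached from $x$ within time $\delta T_{i+1}$. Also $\|(\gamma_{i+1}-Zx)_+\|_n\le2\delta$. By (9) with $\gamma=\gamma_{i+1}$, both ends lie within $C\delta$ of $x$. There are at most $1/\delta$ long steps, so they contribute at most $C\delta$. ∎

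### E.4 Proof of Proposition 3.3

Fix $\varepsilon>0$. Lemmas E.1–E.3 assign to each normalized pair one of finitely many programs, so that w.h.p. every $\beta_k$ is within $\varepsilon$ of the output of its program.

By Lemma A.1, the statistic $\mathsf s$ of each of these outputs has a deterministic limit. For a fixed pair, also $\mathsf s(\beta_k)\xrightarrow{P}(\mu_k,\alpha_k,0)$. So this vector is within $C\varepsilon$ of the limit of the assigned program. Therefore, w.h.p.,
$$\sup_{(\ell,k)}\|\mathsf s(\beta_k)-(\mu_k,\alpha_k,0)\|\le C\varepsilon,$$
where the supremum is over normalized pairs. Together with $\|\beta_k\|\ge c$, this is (3) uniformly in $\ell$. The step size was absorbed into $\ell$, so the proposition follows. ∎
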